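\documentclass[12pt]{article}
\usepackage[hmargin=2.3cm,vmargin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Characterization of multi-copy PAC learnability for finite classes of functions of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study PAC learning of Boolean functions of pure quantum states when each labeled example contains finitely many copies of its state. A finite VC-dimension $d$ is known not to guarantee learnability in this model. We introduce a second parameter $\kappa$, the number of copies needed to narrow the values of all concepts on an unknown state down to two nested candidates. For finite classes in any dimension, and for arbitrary classes in finite dimension, we prove that learnability is equivalent to the finiteness of $d$ and $\kappa$, and also to learnability with some error below $1/4$. The bounds depend neither on the dimension nor on the size of the domain. A learner with error below $1/4$ must consume $\Omega(\kappa/\ln|\cC|)$ copies in total, where $\cC$ is the class. Conversely, $t=O(d\epsilon^{-2}\ln(1/\epsilon)+\epsilon^{-1}\ln(1/\delta))$ examples with $O(\kappa\ln(t/\delta))$ copies each suffice, and this number of examples is optimal in the worst case for $d\geq2$. For infinite classes in infinite dimension, we show that accuracy cannot in general be boosted, and that no integer parameter bounds the number of examples for all learnable classes, even when $d\leq 2$.
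\end{abstract}

\section{Introduction}

Two results organize the classical theory of Probably Approximately Correct (PAC) learning \cite{valiant}. The first is that a concept class is learnable exactly when its VC-dimension $d$ is finite, in which case $\Theta((d+\ln(1/\delta))/\epsilon)$ examples are needed for error $\epsilon$ and failure probability $\delta$ \cite{blumer,ehkv,hanneke}. The second is that a learner of fixed accuracy can be boosted to any accuracy \cite{schapire}. The sample complexity is unchanged when classical examples are supplied in superposition \cite{adw}.

Much less is known when the inputs are themselves unknown quantum states \cite{aimeur,gambs}. In the model analyzed by P\'erez-Guijarro \cite{pg}, a concept is an arbitrary Boolean function on a set of pure states, and it need not correspond to any measurement. An example has the form $(\ket{\psi}^{\otimes k},c(\psi))$. That work shows that, on a finite domain, a large enough $k$ restores the classical number of examples. It also exhibits a class of two concepts that cannot be learned for any $k$. This leaves open which classes are learnable, which parameters should accompany $d$, and whether $d$ still controls the number of examples when learning is possible.

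We answer these questions in the model where $k$ may depend on the class and on $\epsilon,\delta$. The answer covers all finite classes, on arbitrary domains, and all classes on finite-dimensional spaces. Such a class is learnable if and only if $d$ is finite and a single measurement, on a bounded number $\kappa$ of copies, determines the values of all concepts \emph{up to one bit}. That is, the measurement may leave some concepts undecided, but all undecided concepts must take the same value. Learnability thus forces a measurement to exist, although the model does not ask for one.

The equivalence is quantitative. From any learner for a finite class $\cC$ that reaches error below $1/4$ with $t$ examples of $k$ copies, we extract such a measurement on $O(kt\ln|\cC|)$ copies. From the measurement, we build a learner of any accuracy whose number of examples depends only on $d$, $\epsilon$ and $\delta$. Both the factor $\ln|\cC|$ and the number of examples are optimal in the worst case. We also show that the finiteness assumption cannot be dropped: for infinite classes in infinite dimension, both classical results recalled above fail. All our bounds concern samples and copies, not running time.

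The closest earlier results, apart from \cite{pg}, concern classes of measurements. Their learnability is studied in \cite{heidari,magner}, and Das and Magner \cite{das} compare separate and entangled measurements of the examples under a covering assumption. Shadow tomography \cite{aaronson}, now available without dependence on the dimension \cite{jhl}, evaluates many measurements on one state. In these works the measurements are part of the problem, whereas here their existence is what must be proved. Techniques taken from elsewhere are credited where they are used.

Section \ref{s:def} fixes the model and defines $\kappa$. Section \ref{s:lower} bounds the number of copies from below, and Section \ref{s:upper} gives the upper bound and the characterization. Section \ref{s:opt} treats optimality, Section \ref{s:inf} treats infinite classes, and Section \ref{s:conc} concludes. The longer proofs appear in the appendices.

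\section{Notation and Definitions}\label{s:def}

Let $\cX$ be a set of pure states of a separable Hilbert space $\cH$. We write $\psi$ for $\proj{\psi}$ and $[n]$ for $\{1,\dots,n\}$. A concept class $\cC$ is a set of at least two functions $c:\cX\to\{0,1\}$, and $d$ denotes its VC-dimension. Concepts and hypotheses are Borel functions. Constants hidden by asymptotic notation are universal.

A learner with \emph{resources} $(k,t)$ receives $t$ examples $(\psi_i^{\otimes k},c(\psi_i))$, where the $\psi_i$ are drawn independently from a distribution $D$ on $\cX$. It may measure all of them jointly, and it outputs a function $h:\cX\to\{0,1\}$. As in \cite{pg}, $h$ is a function of the description of a state, and it need not belong to $\cC$. We speak of an \emph{$(\epsilon,\delta)$-learner} if, for every $c\in\cC$ and every $D$,
\begin{equation}
\mathbb{P}_{\psi\sim D}\big(h(\psi)\neq c(\psi)\big)\leq\epsilon
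\end{equation}
with probability at least $1-\delta$. The class is \emph{learnable} if it has an $(\epsilon,\delta)$-learner with finite resources for all $\epsilon,\delta>0$. In this paper, a \emph{weak learner} is an $(\epsilon,1/3)$-learner with finite resources for some $\epsilon<1/4$.

The new parameter is defined through the values that the whole class takes on one state.

\begin{definition}
The \emph{profile} of $\psi\in\cX$ is the set $\pi(\psi):=\{c\in\cC: c(\psi)=1\}$. A \emph{nested pair} is a pair $(u,v)$ of profiles of states of $\cX$ with $u\subseteq v$, where $u=v$ is allowed. It is \emph{correct} for $\psi$ if $\pi(\psi)\in\{u,v\}$.
\end{definition}

\begin{definition}
The parameter $\kappa=\kappa(\cC)$ is the least $k\geq1$ for which some measurement on $\cH^{\otimes k}$, with countably many outcomes, has the following property. For every $\psi\in\cX$, on input $\psi^{\otimes k}$, it returns a nested pair that is correct for $\psi$ with probability at least $9/10$. If there is no such $k$, then $\kappa=\infty$.
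\end{definition}

A correct pair tells us that the concepts in $u$ equal $1$, that those outside $v$ equal $0$, and that those in $v\setminus u$ share one unknown value. The upper bounds of \cite{pg} rest on identifying the state itself, which is a special way of obtaining $u=v$.

The constant $9/10$ can be improved by repetition.

\begin{lemma}\label{l:amp}
For $0<\eta\leq1/2$, a nested pair that is correct with probability at least $1-\eta$ can be obtained from $O(\kappa\ln(1/\eta))$ copies.
\end{lemma}

\begin{proof}
Repeat the measurement $r$ times, and call a profile frequent if it occurs in more than $2r/3$ of the pairs. By Hoeffding's inequality, $\pi(\psi)$ is frequent except with probability $e^{-r/10}$. There are at most two frequent profiles. If there are two, they occur together in some pair and are therefore nested. Output a nested pair containing all frequent profiles.
\end{proof}

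\section{Lower Bound on the Number of Copies}\label{s:lower}

In this section we turn a learner into a measurement. The only property of the learner that we use is the following inequality. Write $f(\rho,\sigma):=\|\sqrt{\rho}\sqrt{\sigma}\|_1$ for the root fidelity, and $\rho_\mu:=\mathbb{E}_{\psi\sim\mu}\,\psi^{\otimes k}$. For an ordered pair $(c_0,c_1)$ of distinct concepts, define
\begin{equation}\label{e:sets}
S:=\{\psi: c_0(\psi)=0,\ c_1(\psi)=1\},\qquad Y_b:=\{\psi: c_b(\psi)\neq b\}\quad(b=0,1).
\end{equation}

\begin{lemma}\label{l:fid}
Suppose that $\{c_0,c_1\}$ has a weak learner with resources $(k,t)$. Then all finitely supported distributions $\mu$ on $S$, $\nu_0$ on $Y_0$ and $\nu_1$ on $Y_1$ satisfy
\begin{equation}\label{e:fid}
f(\rho_\mu,\rho_{\nu_0})+f(\rho_\mu,\rho_{\nu_1})\leq 2-\frac{1}{9t}.
\end{equation}
\end{lemma}

\begin{proof}
In scenario $b$, let the target be $c_b$ and let $D=(\mu+\nu_b)/2$. One example is then described by
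\begin{equation}
\tau_b=\tfrac12\,\rho_\mu\otimes\proj{b}+\tfrac12\,\rho_{\nu_b}\otimes\proj{1-b}.
\end{equation}
A hypothesis with error below $1/4$ in scenario $b$ satisfies $\mu(h=b)>1/2$. Hence $\tau_0^{\otimes t}$ and $\tau_1^{\otimes t}$ are at trace distance at least $1/3$. The Fuchs--van de Graaf inequality gives $f(\tau_0,\tau_1)^{2t}\leq8/9$, so $f(\tau_0,\tau_1)\leq1-1/(18t)$. The two states are block diagonal in the label, so the left side of \eqref{e:fid} equals $2f(\tau_0,\tau_1)$.
\end{proof}

Inequality \eqref{e:fid} does not say that either concept can be measured, since either fidelity may be close to $1$. Its dual form says that, wherever the two concepts disagree, the value of at least one of them can be certified. These partial certificates can be assembled into a single measurement for the whole class.

\begin{theorem}\label{t:lower}
Let $\cC$ be finite. If every two-element subclass of $\cC$ has a weak learner with resources $(k,t)$, and in particular if $\cC$ has one, then
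\begin{equation}
\kappa=O(kt\ln|\cC|).
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{a:lower}.
\end{proof}

Taking $k=1$ gives the lower bound $t=\Omega(\kappa/\ln|\cC|)$ in the single-copy model. In finite dimension, the assumption that $\cC$ is finite costs nothing.

\begin{proposition}\label{p:finite}
If $\dim\cH<\infty$ and $\cC$ has a weak learner, then $\cC$ is finite.
\end{proposition}

\begin{proof}
Let the resources be $(k,t)$. By compactness of the set of pure states, $\cX$ splits into finitely many cells, within each of which $|\langle\psi|\phi\rangle|^k>1-1/(18t)$. Suppose that two concepts are both nonconstant on a cell and differ on it. Order them so that the cell meets $S$. It also meets $Y_0$ and $Y_1$, and point masses in the cell then violate \eqref{e:fid}. Thus $\cC$ has at most three restrictions to each cell.
\end{proof}

\section{Upper Bound and Characterization of Learnability}\label{s:upper}

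We now go from a measurement to a learner. This direction holds for infinite classes as well.

\begin{theorem}\label{t:upper}
Let $\cC$ be any class with finite $d$ and $\kappa$. For $\epsilon,\delta\in(0,1/2]$, it has an $(\epsilon,\delta)$-learner with
\begin{equation}\label{e:upper}
t=O\left(\frac{d}{\epsilon^2}\ln\frac1\epsilon+\frac1\epsilon\ln\frac1\delta\right),\qquad k=O\left(\kappa\ln\frac t\delta\right),
\end{equation}
which applies one fixed measurement to each example separately. If no profile is strictly contained in another, one can take $t=O((d+\ln(1/\delta))/\epsilon)$.
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{a:upper}.
\end{proof}

The last case includes every class closed under complementation. Indeed, if $c\in v\setminus u$, then $1-c\in u\setminus v$. Combining the two directions gives our main result.

\begin{theorem}\label{t:main}
Suppose that $\cC$ is finite or that $\dim\cH<\infty$. The following are equivalent.
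\begin{enumerate}[(i)]
\item $\cC$ is learnable.
\item $\cC$ has a weak learner.
\item Both $d$ and $\kappa$ are finite.
\end{enumerate}
If a weak learner has resources $(k_0,t_0)$, then $\cC$ is finite and, for all $\epsilon,\delta\in(0,1/2]$, it has an $(\epsilon,\delta)$-learner with $t$ as in \eqref{e:upper} and
\begin{equation}
k=O\left(k_0t_0\,\ln|\cC|\,\ln\frac t\delta\right).
\end{equation}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Under (ii), the class is finite, by assumption or by Proposition \ref{p:finite}. Hence $d\leq\log_2|\cC|$, and $\kappa=O(k_0t_0\ln|\cC|)$ by Theorem \ref{t:lower}. This proves (iii). Theorem \ref{t:upper} shows that (iii) implies (i), and gives the stated resources.
\end{proof}

For these classes, the number of examples is therefore either infinite or bounded in terms of $d,\epsilon,\delta$ alone. The theorem also determines polynomial learnability. Let $\cC_n$ be a sequence of classes whose concepts are described by $\mathrm{poly}(n)$ bits, for instance on $n$-qubit states. Then $\cC_n$ can be learned from $\mathrm{poly}(n,1/\epsilon,\ln(1/\delta))$ copies in total if and only if $\kappa(\cC_n)\leq\mathrm{poly}(n)$. Measurements that are entangled or adaptive across different examples do not enlarge this family. Finally, Theorems \ref{t:lower} and \ref{t:upper} show that a finite class is learnable as soon as each pair of its concepts is.

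In finite dimension, the criterion can be read from the geometry of the profiles.

\begin{proposition}\label{p:geom}
Let $\dim\cH<\infty$. Then $\cC$ is learnable if and only if every pure state of $\cH$ has a neighborhood in which the states of $\cX$ have at most two profiles, and these are nested.
\end{proposition}

\begin{proof}
Suppose that $\kappa<\infty$, and apply the corresponding measurement to $\phi^{\otimes\kappa}$, where $\phi$ is any pure state. By continuity, the outcome is correct with probability at least $4/5$ for each $\psi\in\cX$ sufficiently near $\phi$. Any three such states thus have a common correct pair, which gives the condition.

Conversely, by compactness the condition implies that there are finitely many profiles, so $\cC$ is finite. It also gives an $r>0$ such that every ball of radius $r$ lies in one of the neighborhoods. Tomography to accuracy $r$ then produces a correct nested pair from finitely many copies.
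\end{proof}

Two states form an opposite pair in the sense of \cite{pg} exactly when their profiles are incomparable. Arbitrarily close opposite pairs are the obstruction found there. Proposition \ref{p:geom} shows that in finite dimension there is just one further obstruction, namely arbitrarily close triples of states with three different profiles.

\section{Optimality of the Bounds}\label{s:opt}

We first show that the logarithm in Theorem \ref{t:lower} is needed. The example uses the fingerprint states of \cite{bcww}.

\begin{proposition}
There are arbitrarily large finite classes that have a weak learner with $k,t=O(1)$ and satisfy $\kappa=\Omega(\ln|\cC|)$.
\end{proposition}

\begin{proof}
By the Gilbert--Varshamov bound, there is a binary code of length $n$ with minimum distance at least $n/4$ and $M\geq2^{n/8}$ words. Associate with each word $x$ the state $n^{-1/2}\sum_i\ket{i,x_i}$, and let $\cC$ consist of the singletons.

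If no example is positive, the learner outputs $h=0$. Otherwise it measures the $k$ copies of the first positive example in the standard basis, and accepts the words that agree with all the outcomes. Its expected error is at most $\max_p p(1-p)^t+(3/4)^k\leq1/t+(3/4)^k$. By Markov's inequality, constant resources give a weak learner.

Distinct states have incomparable profiles, so a correct nested pair identifies the word. The inputs lie in the symmetric subspace, whose dimension bounds the sum of the $M$ success probabilities. Hence $0.9M\leq\binom{2n+\kappa-1}{\kappa}$, which forces $\kappa=\Omega(n)=\Omega(\ln M)$.
\end{proof}

The number of examples in \eqref{e:upper} is larger than the classical one. This gap is real, and no finite number of copies closes it.

\begin{theorem}\label{t:opt}
For every $d\geq2$ and $0<\epsilon\leq1/400$, there is a finite class on a finite-dimensional space, with VC-dimension $d$ and $\kappa=1$, with the following property. For every $\delta\leq1/100$ and every finite $k$, any $(\epsilon,\delta)$-learner needs
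\begin{equation}
t=\Omega\left(\frac{d}{\epsilon^2}\ln\frac1\epsilon+\frac1\epsilon\ln\frac1\delta\right).
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{a:opt}.
\end{proof}

A similar passage from $d/\epsilon$ to roughly $d/\epsilon^2$ was found by Goldwasser, Kalai, Kalai and Montasser \cite{gkkm} for classical selective classification under covariate shift. Here the training and test distributions coincide, and the loss comes from the one bit that cannot be measured.

\section{Discussion of Infinite Concept Classes}\label{s:inf}

Theorem \ref{t:main} leaves out infinite classes in infinite dimension. One might hope to cover them with a refined version of $\kappa$. The next result shows that neither the boosting statement nor a uniform bound on the number of examples survives.

\begin{theorem}\label{t:inf}
On countable domains in an infinite-dimensional space, the following hold.
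\begin{enumerate}[(a)]
\item For all $\epsilon,\delta\in(0,1)$, there is a class with $d\leq2$ that has an $(\epsilon,\delta)$-learner with finite resources but is not learnable.
\item For every $g:\mathbb{N}\to\mathbb{N}$, there is a learnable class with $d\leq2$ such that, for all $n\geq2$ and all finite $k$, any learner with $\epsilon=\delta=1/(300n)$ needs more than $g(n)$ examples.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{a:inf}.
\end{proof}

Part (b) excludes a characterization by any parameter, through a diagonal argument of the kind used by Lechner and Ben-David \cite{lechner} for distribution learning.

\begin{proposition}
There do not exist a parameter $\theta(\cC)\in\mathbb{N}$, defined for all learnable classes, and an integer-valued function $B$ such that every learnable class has, for all $\epsilon,\delta$, an $(\epsilon,\delta)$-learner with finite $k$ and at most $B(\theta(\cC),\epsilon,\delta)$ examples.
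\end{proposition}

\begin{proof}
Apply Theorem \ref{t:inf}(b) with $g(n)=\max_{j\leq n}B(j,1/(300n),1/(300n))$. The resulting class $\cC$ violates the bound once $n\geq\max\{2,\theta(\cC)\}$.
\end{proof}

A finite list of integer parameters can be encoded as a single one, so such lists are excluded as well.

\section{Conclusions}\label{s:conc}

With several copies per example, the learnability of finite classes, and of all classes in finite dimension, is governed by two numbers. The VC-dimension bounds the number of examples, at a rate that we have determined in the worst case. The parameter $\kappa$ bounds the number of copies from both sides, up to the factors in Theorems \ref{t:lower} and \ref{t:upper}. The reason is that a learnable class of this kind can be measured up to one bit per state. For infinite classes in infinite dimension, finite $d$ and $\kappa$ remain sufficient, but no parameter gives a bound valid for all learnable classes. We have not determined the exact trade-off between $k$ and $t$, nor when the measurement of Theorem \ref{t:lower} can be implemented efficiently.

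\begin{thebibliography}{99}

\bibitem{valiant} L.~G. Valiant, ``A theory of the learnable,'' \emph{Communications of the ACM}, vol.~27, pp.~1134--1142, 1984.

\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{Journal of the ACM}, vol.~36, pp.~929--965, 1989.

\bibitem{ehkv} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant, ``A general lower bound on the number of examples needed for learning,'' \emph{Information and Computation}, vol.~82, pp.~247--261, 1989.

\bibitem{hanneke} S.~Hanneke, ``The optimal sample complexity of PAC learning,'' \emph{Journal of Machine Learning Research}, vol.~17, no.~38, 2016.

\bibitem{schapire} R.~E. Schapire, ``The strength of weak learnability,'' \emph{Machine Learning}, vol.~5, pp.~197--227, 1990.

\bibitem{adw} S.~Arunachalam and R.~de~Wolf, ``Optimal quantum sample complexity of learning algorithms,'' \emph{Journal of Machine Learning Research}, vol.~19, 2018.

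\bibitem{aimeur} E.~A\"{\i}meur, G.~Brassard, and S.~Gambs, ``Machine learning in a quantum world,'' in \emph{Canadian Conference on Artificial Intelligence}, pp.~431--442, 2006.

\bibitem{gambs} S.~Gambs, ``Quantum classification,'' arXiv:0809.0444, 2008.

\bibitem{pg} J.~P\'erez-Guijarro, ``Analysis of the sample complexity for PAC-learning functions defined over quantum states,'' arXiv:2607.07572, 2026.

\bibitem{heidari} M.~Heidari, A.~Padakandla, and W.~Szpankowski, ``A theoretical framework for learning from quantum data,'' in \emph{IEEE ISIT}, pp.~1469--1474, 2021.

\bibitem{magner} A.~Magner and A.~Padakandla, ``Fat shattering, joint measurability, and PAC learnability of POVM hypothesis classes,'' \emph{Quantum Information Processing}, vol.~23, 337, 2024.

\bibitem{das} A.~P. Das and A.~Magner, ``Advantage of entangled learning rules in quantum measurement class learning,'' arXiv:2610.07328, 2026.

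\bibitem{aaronson} S.~Aaronson, ``Shadow tomography of quantum states,'' in \emph{STOC}, 2018.

\bibitem{jhl} F.~G. Jeronimo, Q.~Huang, and L.~Liu, ``Dimension-free polylogarithmic quantum shadow tomography,'' arXiv:2608.06345, 2026.

\bibitem{bcww} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf, ``Quantum fingerprinting,'' \emph{Physical Review Letters}, vol.~87, 167902, 2001.

\bibitem{gkkm} S.~Goldwasser, A.~T. Kalai, Y.~T. Kalai, and O.~Montasser, ``Beyond perturbations: Learning guarantees with arbitrary adversarial test examples,'' in \emph{NeurIPS}, 2020. arXiv:2007.05145.

\bibitem{lechner} T.~Lechner and S.~Ben-David, ``Inherent limitations of dimensions for characterizing learnability of distribution classes,'' in \emph{COLT}, 2024.

\bibitem{gjn} A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski, ``Hypothesis testing by convex optimization,'' \emph{Electronic Journal of Statistics}, vol.~9, pp.~1645--1712, 2015.

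\bibitem{watrous} J.~Watrous, \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, vol.~8, pp.~171--176, 1958.

\bibitem{hlm} A.~W. Harrow, C.~Y.-Y. Lin, and A.~Montanaro, ``Sequential measurements, disturbance and property testing,'' in \emph{SODA}, 2017.

\bibitem{gao} J.~Gao, ``Quantum union bounds for sequential projective measurements,'' \emph{Physical Review A}, vol.~92, 052331, 2015.

\bibitem{ast} M.~Anthony and J.~Shawe-Taylor, ``A result of Vapnik with applications,'' \emph{Discrete Applied Mathematics}, vol.~47, pp.~207--217, 1993.

\bibitem{hlw} D.~Haussler, N.~Littlestone, and M.~K. Warmuth, ``Predicting $\{0,1\}$-functions on randomly drawn points,'' \emph{Information and Computation}, vol.~115, pp.~248--292, 1994.

\bibitem{kor} E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani, ``Efficient search for approximate nearest neighbor in high dimensional spaces,'' \emph{SIAM Journal on Computing}, vol.~30, pp.~457--474, 2000.

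\bibitem{er} P.~Erd\H{o}s and A.~R\'enyi, ``On the evolution of random graphs,'' \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, vol.~5, pp.~17--61, 1960.

\end{thebibliography}

\begin{appendices}

\section{Proof of Theorem \ref{t:lower}}\label{a:lower}

We assume that every pair of concepts has a weak learner with resources $(k,t)$, and construct a measurement that returns a correct nested pair from $O(kt\ln|\cC|)$ copies.

Say that a projector $T$ \emph{$\eta$-accepts} a state $\rho$ if $\Tr T\rho\geq1-\eta$, and \emph{$\eta$-rejects} it if $\Tr T\rho\leq\eta$. It may do neither. The first lemma adapts the minimax construction of tests between convex sets of distributions (see \cite{gjn}) to the three sets in \eqref{e:sets}.

\begin{lemma}\label{l:pair}
Let $r\geq1$ be an integer and $\eta=e^{-r/(36t)}$. For every ordered pair $(c_0,c_1)$ of distinct concepts, there are projectors $T^0_{c_0,c_1}$ and $T^1_{c_0,c_1}$ on $\cH^{\otimes kr}$ such that:
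\begin{enumerate}[(i)]
\item if $\psi\in Y_b$, then $T^b_{c_0,c_1}$ $\eta$-rejects $\psi^{\otimes kr}$;
\item if $\psi\in S$, then at least one of the two projectors $\eta$-accepts $\psi^{\otimes kr}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $S$ is empty, take both projectors to be zero. If some $Y_b$ is empty, take the corresponding projector to be $I$ and the other to be zero. Assume from now on that the three sets are nonempty, and put $a=1/(36t)$.

For states of finite rank, Alberti's formula \cite[Section 3.2]{watrous} reads
\begin{equation}
2f(\rho,\sigma)=\inf_B\big(\Tr\rho B^{-1}+\Tr\sigma B\big),
\end{equation}
where $B$ ranges over bounded positive operators with bounded inverse. Let $K=\{B:aI\preceq B\preceq a^{-1}I\}$. For any $B$, the operator $B'=(B+aI)(I+aB)^{-1}$ lies in $K$ and satisfies $B'\preceq B+aI$ and $B'^{-1}\preceq B^{-1}+aI$. Restricting the infimum to $K$ therefore increases it by at most $2a$.

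For $B_0,B_1\in K$ acting on $\cH^{\otimes k}$, and finitely supported $\mu,\nu_0,\nu_1$ on $S,Y_0,Y_1$, define
\begin{equation}
\Phi=\sum_{b=0}^1\big(\Tr\rho_\mu B_b^{-1}+\Tr\rho_{\nu_b}B_b\big).
\end{equation}
By Lemma \ref{l:fid}, for every choice of the distributions,
\begin{equation}
\inf_{B_0,B_1\in K}\Phi\leq4-\frac{2}{9t}+4a=4-4a.
\end{equation}
The set $K$ is convex and compact in the weak operator topology. The function $\Phi$ is convex and lower semicontinuous in $(B_0,B_1)$, because
\begin{equation}
\langle\phi|B^{-1}|\phi\rangle=\sup_w\big(2\,\mathrm{Re}\langle w|\phi\rangle-\langle w|B|w\rangle\big).
\end{equation}
It is affine in $(\mu,\nu_0,\nu_1)$ and continuous in total variation. Under these conditions, Sion's theorem \cite{sion} allows us to exchange the minimum over $K\times K$ with the supremum over the distributions. Hence a single pair $B_0,B_1$ satisfies $\Phi\leq4-4a$ for all $\mu,\nu_0,\nu_1$.

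Let $\lambda_b=\sup_{\phi\in Y_b}\Tr\phi^{\otimes k}B_b$. Taking point masses, we find for each $\psi\in S$ an index $b$ with $\Tr\psi^{\otimes k}B_b^{-1}+\lambda_b\leq2-2a$. For this index,
\begin{equation}\label{e:prod}
\lambda_b\,\Tr\psi^{\otimes k}B_b^{-1}\leq(1-a)^2\leq e^{-2a}.
\end{equation}
Put $L_b=(B_b/\lambda_b)^{\otimes r}$, and let $T^b_{c_0,c_1}$ be its spectral projector for $[e^{ar},\infty)$. The inequality $T^b_{c_0,c_1}\preceq e^{-ar}L_b$ gives (i). The inequality $I-T^b_{c_0,c_1}\preceq e^{ar}L_b^{-1}$, together with \eqref{e:prod}, gives (ii).
\end{proof}

A test that neither accepts nor rejects can disturb the state, so these tests cannot simply be applied one after another. We combine them with the spectral projector that underlies the quantum OR bound of Harrow, Lin and Montanaro \cite{hlm}.

\begin{lemma}\label{l:or}
Given at most $M$ projectors $T_j$ and $0<\eta\leq1$, put $\eta'=4\sqrt{M\eta}$. There is a projector, called their OR, that $\eta'$-rejects every pure state $\eta$-rejected by all the $T_j$, and $\eta'$-accepts every pure state $\eta$-accepted by some $T_j$.
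\end{lemma}

\begin{proof}
Let $\gamma=\sqrt{M\eta}$, and let $T$ be the spectral projector of $\sum_jT_j$ for $[\gamma,\infty)$. The first claim follows from $T\preceq\gamma^{-1}\sum_jT_j$. For the second, put $Q=I-T$. Then $\|QT_j\|^2=\|QT_jQ\|\leq\gamma$. If $T_j$ $\eta$-accepts $\phi$, we obtain
\begin{equation}
\|Q\ket\phi\|\leq\|QT_j\|+\|(I-T_j)\ket\phi\|\leq\sqrt\gamma+\sqrt\eta\leq2\sqrt\gamma,
\end{equation}
and hence $\Tr Q\phi\leq4\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $M=|\cC|$, and choose $r=O(t\ln M)$ so that $\eta\leq10^{-10}M^{-3}$ in Lemma \ref{l:pair}. Put $\eta_1=4\sqrt{M\eta}$. For $c\in\cC$, let $T^1_c$ be the OR of the projectors $T^1_{c',c}$ with $c'\neq c$, and let $T^0_c$ be the OR of the projectors $T^0_{c,c'}$ with $c'\neq c$. For every $\psi\in\cX$, these tests have two properties on the input $\psi^{\otimes kr}$.
\begin{enumerate}[(A)]
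\item If $c(\psi)\neq b$, then $T^b_c$ $\eta_1$-rejects.
\item There is a bit $b^*$, depending on $\psi$, such that $T^{b^*}_c$ $\eta_1$-accepts for \emph{every} $c$ with $c(\psi)=b^*$.
\end{enumerate}
Property (A) follows from Lemmas \ref{l:pair}(i) and \ref{l:or}. If (B) failed for both bits, there would be concepts $c_0,c_1$ with $c_b(\psi)=b$ such that neither $T^0_{c_0}$ nor $T^1_{c_1}$ $\eta_1$-accepts. This contradicts Lemmas \ref{l:pair}(ii) and \ref{l:or}.

Thus one of the two families of tests is almost deterministic on $\psi$, although we do not know which. The measurement tries both, using four separate groups of $kr$ copies.
\begin{enumerate}
\item On the first group, measure all the $T^1_c$ in sequence. Let $u$ be the set of concepts whose test accepts.
\item On the second group, measure all the $T^0_c$ in sequence. Let $v$ be the set of concepts whose test rejects.
\item On the third group, measure the OR of $\{I-T^1_c:c\in u\}$, formed with parameter $\eta_1$. Discard $u$ if it accepts.
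\item On the fourth group, do the same with $\{I-T^0_c:c\notin v\}$. Discard $v$ if it accepts.
\end{enumerate}
Also discard any candidate that is not a profile. If both candidates survive and $u\subseteq v$, output $(u,v)$. If exactly one survives, output it twice. Otherwise output an arbitrary nested pair.

Suppose that $b^*=1$; the other case is symmetric. Gao's union bound \cite{gao} states that, if each of $M$ projective measurements gives a prescribed outcome on the initial state with probability at least $1-\eta_1$, then in sequence they all do with probability at least $1-4M\eta_1$. By (A) and (B), we therefore have $u=\pi(\psi)$ except with probability $4M\eta_1$. In that event, all the projectors combined in step 3 $\eta_1$-reject, so $u$ survives except with probability $4\sqrt{M\eta_1}$.

We have no control over $v$. However, if $v\not\supseteq\pi(\psi)$, there is a concept $c\notin v$ with $c(\psi)=1$. By (A), $I-T^0_c$ then $\eta_1$-accepts, so $v$ is discarded except with probability $4\sqrt{M\eta_1}$.

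Outside these events, the output is a correct nested pair. Since $M\eta_1\leq4\cdot10^{-5}$, the total failure probability is at most $4M\eta_1+8\sqrt{M\eta_1}<1/10$. Hence $\kappa\leq4kr=O(kt\ln M)$.
\end{proof}

\section{Proof of Theorem \ref{t:upper}}\label{a:upper}

We construct a learner from the measurement that defines $\kappa$. The hypothesis receives the description of a state, so it knows which member of a correct pair is the true profile. What must be learned is the set of pairs on which the target is decided, and its value there. For this we use a greedy covering like that of the Rejectron algorithm \cite{gkkm}.

We need the following consequence of the relative VC inequality \cite{ast}. Let $\mathcal{E}$ be a family of events that induces at most $\Pi$ subsets on any $2t$ points. For $t$ independent samples, the probability that some event of $\mathcal{E}$ has probability above $\alpha$ and empirical frequency at most $\alpha/2$ is at most
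\begin{equation}\label{e:vc}
4\,\Pi\,e^{-\alpha t/16}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Put $\alpha=\epsilon/10$ and take $t\geq1/\alpha$. Apply the measurement of Lemma \ref{l:amp}, with $\eta=\delta/(2t)\leq\alpha$, to each example. This gives independent samples $(z_i,y_i)$, where $z_i$ is a nested pair and $y_i$ is the label. With probability at least $1-\delta/2$, all the $z_i$ are correct. For $c\in\cC$, define
\begin{equation}
A^1_c=\{(u,v):c\in u\},\qquad A^0_c=\{(u,v):c\notin v\}.
\end{equation}
Call $A^b_c$ admissible if $y_i=b$ whenever $z_i\in A^b_c$.

For each $b\in\{0,1\}$, start with $R^b=\emptyset$. As long as some admissible $A^b_c$ satisfies $z_i\in A^b_c\setminus R^b$ for more than $\alpha t/2$ indices $i$, replace $R^b$ by $R^b\cup A^b_c$. This stops after at most $s=\lceil2/\alpha\rceil$ steps. For a state $\psi$ and a pair $z=(u,v)$, set
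\begin{equation}
g(\psi,z)=\begin{cases}1&\text{if }z\in R^1,\\ 0&\text{if }z\in R^0\setminus R^1,\\ \mathbf{1}[\pi(\psi)=v]&\text{otherwise.}\end{cases}
\end{equation}
Let $h(\psi)$ be the more likely value of $g(\psi,z)$ when $z$ is the outcome of the measurement on copies of $\psi$, with ties resolved as $0$. This value is determined by the description of $\psi$.

Let $c^*$ be the target, and consider a fresh triple $(\psi,z,y)$ with $\psi\sim D$ and $y=c^*(\psi)$. If $g(\psi,z)\neq y$, then either $z$ is incorrect or one of the four events
\begin{equation}\label{e:events}
\{z\in R^b,\ y\neq b\},\qquad\{z\in A^b_{c^*}\setminus R^b\}\qquad(b=0,1)
\end{equation}
occurs. Indeed, suppose that $z$ is correct and none of them occurs. If $z\in R^0\cup R^1$, the prediction is right. Otherwise $z\notin A^0_{c^*}\cup A^1_{c^*}$, so $c^*\in v\setminus u$, and $y=1$ exactly when $\pi(\psi)=v$.

The events of the first kind have empirical frequency zero. When all the $z_i$ are correct, both sets $A^b_{c^*}$ are admissible. By the stopping rule, the events of the second kind then have empirical frequency at most $\alpha/2$.

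Let $\mathcal{E}$ consist of all events of the form \eqref{e:events}, with any concept in place of $c^*$ and any union of at most $s$ sets $A^b_c$ in place of $R^b$. The members of a nested pair are profiles of actual states. By Sauer's lemma, $\{A^b_c\}_{c\in\cC}$ therefore induces at most $(2et/d)^d$ subsets on $2t\geq d$ pairs. Consequently,
\begin{equation}
\Pi\leq4\big(1+(2et/d)^d\big)^{s+1}.
\end{equation}
For $t$ as in \eqref{e:upper}, with a large enough constant, \eqref{e:vc} is at most $\delta/2$. With probability at least $1-\delta$, we thus have $\mathbb{P}(g(\psi,z)\neq y)\leq\eta+4\alpha\leq\epsilon/2$. Passing from $g$ to its majority value $h$ at most doubles the error.

Finally, if no profile is strictly contained in another, a correct pair reveals the profile. Regard $\cC$ as a class of functions on profiles, which has the same VC-dimension, and apply the classical learner of \cite{hanneke} with failure probability $\delta/2$. It uses $O((d+\ln(1/\delta))/\epsilon)$ examples.
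\end{proof}

\section{Proof of Theorem \ref{t:opt}}\label{a:opt}

We construct a class in which the unmeasurable bit acts as label noise everywhere except on a hidden hyperplane.

\begin{proof}[Proof of Theorem \ref{t:opt}]
Choose a prime $q$ with $1/(20\epsilon)\leq q\leq1/(10\epsilon)$, so that $q\geq20$. Let $\mu$ be the uniform measure on $Z=\F_q^d\times\F_q$. For $a\in\F_q^d$, let $A_a=\{(x,a\cdot x):x\in\F_q^d\}$. Then $\mu(A_a)=1/q$, and $\mu(A_a\cap A_{a'})=1/q^2$ for $a\neq a'$. The domain and the concepts are
\begin{equation}
\ket{z,\theta}=\ket z\otimes(\cos\theta\ket0+\sin\theta\ket1),\qquad c_a(z,\theta)=\mathbf{1}[\theta>0\text{ or }z\in A_a],
\end{equation}
where $z\in Z$ and $\theta\in[0,1]$. Measuring $z$ leaves only the profiles $\{c_a:z\in A_a\}$ and $\cC$, so $\kappa=1$.

Only states with $\theta=0$ can belong to a shattered set. The $d$ points $z=(e_i,0)$, where the $e_i$ are the standard basis vectors, are shattered. Among any $d+1$ points of one set $A_a$, some point is a linear combination of the others. It then belongs to every $A_{a'}$ that contains the others. Hence the VC-dimension is $d$, and the term $\epsilon^{-1}\ln(1/\delta)$ follows from the classical lower bound \cite{blumer}.

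Fix a learner with resources $(k,t)$, and choose $\theta_0\in(0,1]$ with $\sqrt{1-\cos^{2kt}\theta_0}\leq1/6$. For the target $c_a$, use the following distribution. Draw $z\sim\mu$. If $z\in A_a$, put $\theta=0$. Otherwise, put $\theta=0$ with probability $1/q$, and $\theta=\theta_0$ with the remaining probability.

For a hypothesis $h$, let $H=\{z:h(z,0)=1\}$. Its error is at least $\mu(A_a\setminus H)+\mu(H\setminus A_a)/q$. If the error is at most $\epsilon\leq1/(10q)$, then
\begin{equation}\label{e:good}
\mu(H\cap A_a)\geq0.9/q\qquad\text{and}\qquad\mu(H)\leq0.3.
\end{equation}
A fixed $H$ satisfies \eqref{e:good} for at most $q$ values of $a$. To see this, note that the functions $\mathbf{1}_{A_a}-1/q$ are orthogonal in $L^2(\mu)$, with squared norms at most $1/q$. Under \eqref{e:good}, the inner product of such a function with $\mathbf{1}_H$ is at least $0.6/q$. By Bessel's inequality, the number of these values of $a$ is at most $0.3q/0.36\leq q$.

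Now replace the last qubit of every copy by $\ket0$, keeping the labels. This changes the input by at most $1/6$ in trace distance. We obtain a procedure that sees only the classical pairs $(z_i,y_i)$ and achieves \eqref{e:good} with probability at least $1/2$.

Let $Q_a$ be the law of one pair $(z,y)$. Let $Q$ be the law in which $z\sim\mu$ and, independently, $y=0$ with probability $1/q$. The two laws differ only on $A_a$, and
\begin{equation}
\mathrm{KL}(Q_a\|Q)=\frac1q\ln\frac1{1-1/q}\leq\frac2{q^2}.
\end{equation}
Draw $a$ uniformly. The event \eqref{e:good} has probability at least $1/2$ when the data come from $Q_a^{\otimes t}$. It has probability at most $q^{1-d}$ when they come from $Q^{\otimes t}$, independently of $a$. Data processing for the relative entropy gives
\begin{equation}
\frac{2t}{q^2}\geq\frac12(d-1)\ln q-\ln2\geq\frac14(d-1)\ln q.
\end{equation}
Therefore $t=\Omega(d\epsilon^{-2}\ln(1/\epsilon))$.
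\end{proof}

\section{Proof of Theorem \ref{t:inf}}\label{a:inf}

Both classes are direct sums of finite classes, which we call blocks. A block has integer parameters $N\geq n\geq2$ and $m\geq1$. We show that expected error $O(1/n)$ can be reached with resources depending only on $n$, whereas error below $1/(128n)$ requires $t>N/2$ or $kt>\log_2(m/4)$.

\subsection*{Construction of a block}

We begin with a graph that has many edges, but is sparse on any few colors.

\begin{lemma}\label{l:graph}
There is a finite bipartite graph $(V,E)$, with a proper edge coloring by $[N]$, such that $|E|\geq N|V|/(16n)$ and the following holds. For every set $T$ of at most $n$ colors, the edges with colors in $T$ can be oriented so that each vertex has out-degree at most one.
\end{lemma}

\begin{proof}
Take two sides of size $L\geq N$. Independently for each of the $L^2$ pairs, place an edge with probability $N/(4nL)$ and give it a uniform color. For a fixed $T$, the edges with colors in $T$ can be coupled to form a subgraph of the binomial random graph on $2L$ vertices with edge probability $1/(4L)$. This random graph is subcritical, so each of its components has at most one cycle, with probability tending to one as $L\to\infty$ \cite{er}. Such a graph has the required orientation. By a union bound, this holds for all $T$ with probability $1-o(1)$.

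Delete every edge that meets another edge of the same color. A given edge is deleted with probability at most $1/(2n)\leq1/4$. The number of remaining edges thus has expectation at least $3NL/(16n)$, and it never exceeds $NL$. It is therefore at least $2NL/(16n)$ with probability at least $1/(16n)$. For large $L$, both requirements can be met.
\end{proof}

Fix an orientation for each set $T$ of colors, choosing it arbitrarily when $|T|>n$. For an edge $a\in E$ at a vertex $W$, define the label $\ell_W(a)$ to be $1$ if $W$ is on the left side and $0$ otherwise. The two endpoints thus give opposite labels to $a$.

Attach pendant edges to each $W\in V$, with colors and labels $\ell_W$, so that every pair (color, label) in $[N]\times\{0,1\}$ occurs on exactly one edge at $W$. The enlarged graph is still bipartite. Let $J$ be its vertex set, and identify each edge with its indicator vector in $\F_2^J$.

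Let $\Xi$ be the set of matrices $\xi\in\F_2^{J\times m}$ whose columns add up to an edge $a(\xi)$ of the enlarged graph. The color of $\xi$ is that of $a(\xi)$. For $x\in\F_2^J$, let $x^{(l)}$ be the matrix whose $l$-th column is $x$ and whose other columns vanish. Given $W\in V$, $l\in[m]$, and a matrix $w$ whose columns add up to zero, the corresponding \emph{star} is
\begin{equation}
\{w+a^{(l)}:a\text{ is an edge at }W\}\subseteq\Xi.
\end{equation}
It has $2N$ points. The concept $c_{W,l,w}$ takes the value $\ell_W(a)$ at $w+a^{(l)}$, and vanishes outside the star. Call two matrices \emph{close} if they differ in exactly two entries, both in the same column. Distinct points of a star are close. We need two further facts.

\begin{enumerate}[(I)]
\item \emph{Two distinct points lie in at most one star.} Their difference determines $l$, their two edges determine $W$, and either point then determines $w$. In particular, the VC-dimension is at most two.
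\item \emph{If $\xi\in\Xi$ is close to two distinct points of a star, then it lies in that star.} Let the points be $w+a_1^{(l)}$ and $w+a_2^{(l)}$. If $\xi$ differed from the first in a column other than $l$, it would differ from the second in two columns. Hence $\xi=w+a^{(l)}$, where the edge $a=a(\xi)$ meets both $a_1$ and $a_2$. The graph has no triangles, so $a$ contains $W$.
\end{enumerate}

We encode matrices into states using random parities, as in the Hamming distance sketches of \cite{kor}. Let $p$ be the law of a matrix $\chi\in\F_2^{J\times m}$ with independent columns. Each column is set to zero with probability $1/2$, and is otherwise filled with independent Bernoulli$(1/4)$ entries. The domain of the block consists of the states
\begin{equation}
\ket{\xi,\omega}=\ket{\mathrm{color}(\xi)}\otimes\sum_\chi\sqrt{p(\chi)}\,\omega_\chi\,\ket{\chi,\langle\chi,\xi\rangle},
\end{equation}
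where $\xi\in\Xi$, the inner product is taken modulo two, and the $\omega_\chi$ are arbitrary roots of unity. The state determines $\xi$, since $p$ has full support. Concepts act on states through $\xi$.

The direct sum of countably many blocks places them in orthogonal subspaces, and extends each concept by zero to the other blocks. Its domain is countable, and its VC-dimension is at most two.

\subsection*{Upper bound}

The following predictor uses the orientation and leave-one-out method of Haussler, Littlestone and Warmuth \cite{hlw}.

\begin{lemma}\label{l:easy}
For any direct sum of blocks and any $(k,t)$, there is a learner with the following guarantee. If the target belongs to a block with parameters $(n,N,m)$, then its expected error is at most
\begin{equation}
2t\,e^{-k/2048}+\begin{cases}3/(t+1)&\text{if }t<n,\\ 2N/(t+1)&\text{for every }t.\end{cases}
\end{equation}
Its hypothesis always vanishes outside the block of the target.
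\end{lemma}

\begin{proof}
We first give an ideal rule for a test point $\xi$. It uses only the training examples in the block of $\xi$.
\begin{enumerate}
\item If some training matrix equals $\xi$, return its label.
\item Otherwise, return $0$ unless $\xi$ is close to two positive examples of different colors.
\item In the remaining case, let $a=a(\xi)$. If $a$ is one of the added pendant edges, let $W'$ be its endpoint in $V$. If $a\in E$, let $W'$ be its head in the orientation for $T$, where $T$ is the set of colors of $\xi$ and of the training examples. Return $\ell_{W'}(a)$.
\end{enumerate}
Fix $t+1$ points labeled by $c_{W,l,w}$, and predict each one from the others. By (II), no mistake occurs outside the star of the target. By step 1, no mistake occurs at a repeated matrix. So there are at most $2N$ mistakes.

Suppose that $t<n$. Distinct positive matrices are close and have different colors. Step 2 can therefore err only if there are at most two distinct positive matrices, and it makes at most two mistakes. In step 3, the set $T$ is the same for all points of the block, and $|T|\leq n$. A mistake requires $a$ to be oriented out of $W$, which happens for at most one edge. So there are at most three mistakes. By exchangeability, the expected error of the ideal rule is at most the mistake bound divided by $t+1$.

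To implement the rule, measure all copies in the standard basis. An example $\xi'$ reveals its block, its color, and $k$ independent samples $(\chi,\langle\chi,\xi'\rangle)$. If the columns of $\xi+\xi'$ have Hamming weights $j_1,\dots,j_m$, then
\begin{equation}
\mathbb{E}\,(-1)^{\langle\chi,\xi+\xi'\rangle}=\prod_{l=1}^m\frac{1+2^{-j_l}}2.
\end{equation}
The total weight is even. Hence this mean is $1$ for equal matrices, $5/8$ for close matrices, and at most $9/16$ otherwise. Given the description of $\xi$, the hypothesis estimates the mean from the stored samples. By Hoeffding's inequality, for fixed $\xi$ all the estimates have error below $1/32$, except with probability $2te^{-k/2048}$. In that event, the hypothesis agrees with the ideal rule at $\xi$. Finally, a block without positive examples is always labeled $0$.
\end{proof}

\subsection*{Lower bound}

\begin{lemma}\label{l:hard}
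If $t\leq N/2$ and $m\geq4\cdot2^{kt}$, then every learner with resources $(k,t)$ has expected error at least $1/(128n)$ for some target and some distribution in the block.
\end{lemma}

\begin{proof}
Choose $W,l,w$ uniformly and independently. Let $D$ pick a uniform point of the star, with independent uniform $(k+1)$-th roots of unity as phases.

Averaging $\proj{\xi,\omega}^{\otimes k}$ over the phases removes all coherences between different multisets of basis vectors, since multiplicities lie between $0$ and $k$. The averaged state can thus be prepared from the color and $k$ independent samples $(\chi,\langle\chi,\xi\rangle)$, by forming the uniform superposition of their distinct orderings. We may therefore give these classical samples to the learner in place of the states. The phases of the test state are independent of everything else, so the prediction is a randomized function of the classical data and the test matrix $\xi$.

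Fix an edge $a=\{W_0,W_1\}\in E$. Each event $\{W=W_b,\ a(\xi)=a\}$ has probability $1/(2N|V|)$, and the test labels in the two events are opposite. In both, $\xi$ is uniform among the matrices with $a(\xi)=a$, and $l$ is uniform and independent of $\xi$. In both, the (color, label) pairs of the examples are independent and uniform. With probability at least $1-t/N\geq1/2$, no example has the color of $a$. Condition on $\xi$ and on such a list of pairs.

In either event, the list determines the edge $a_i$ of example $i$, and $a+a_i$ has weight two. The matrix of this example is $\xi+(a+a_i)^{(l)}$. Since $\xi$ is known, the remaining data are equivalent to the matrices $\chi_{ij}$, for $i\in[t]$ and $j\in[k]$, together with the vector
\begin{equation}
\beta(l)=\big(\langle\chi_{ij},(a+a_i)^{(l)}\rangle\big)_{i,j}\in\{0,1\}^{kt}.
\end{equation}
The vectors $\beta(1),\dots,\beta(m)$ depend on different columns, so they are independent. Their common law $\lambda$ has independent Bernoulli$(3/16)$ entries, whichever endpoint is the true one. Given the $\chi_{ij}$, the law of $\beta(l)$ is the empirical law of these $m$ vectors. Its expected total variation distance from $\lambda$ is at most
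\begin{equation}
\frac12\sum_\beta\sqrt{\lambda(\beta)/m}\leq\frac12\sqrt{2^{kt}/m}\leq\frac14.
\end{equation}
In both events, the law of the data is therefore within $1/4$ of $p^{\otimes kt}\otimes\lambda$. The two laws are within $1/2$ of each other, so the two conditional error probabilities add up to at least $1/2$. Summing over $a\in E$, the expected error is at least
\begin{equation}
\frac{|E|}{2N|V|}\cdot\frac12\cdot\frac12\geq\frac1{128n}.
\end{equation}
Some choice of $W,l,w$ attains at least this average.
\end{proof}

\subsection*{Assembling the blocks}

\begin{proof}[Proof of Theorem \ref{t:inf}]
A learner with expected error at most $\epsilon\delta$ is an $(\epsilon,\delta)$-learner, by Markov's inequality. In the other direction, a learner with $\epsilon=\delta=1/(300n)$ has expected error at most $1/(150n)<1/(128n)$.

For (a), fix $n\geq4/(\epsilon\delta)$, and take the direct sum of the blocks $(n,N,m)$ over all $N\geq n$ and $m\geq1$. Lemma \ref{l:easy}, with $t=n-1$ and $k=O(\ln n)$, gives expected error at most $4/n\leq\epsilon\delta$. For any finite $(k,t)$, however, some block satisfies the hypotheses of Lemma \ref{l:hard}. Hence there is no learner with error and failure probability $1/(300n)$.

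For (b), put $N_n=\max\{n,2g(n)\}$, and take the direct sum of the blocks $(n,N_n,m)$ over all $n\geq2$ and $m\geq1$. If $t\leq g(n)$, then Lemma \ref{l:hard} applies for large $m$, whatever $k$ is. This proves the lower bound.

It remains to show that this class is learnable. Fix $n_0\geq2$ and put $t=n_0\max_{2\leq n\leq n_0}N_n$. Choose $k$ with $4te^{-k/2048}\leq1/n_0$, and measure all examples as in Lemma \ref{l:easy}. On blocks with $n\geq n_0$, use the hypothesis built from the first $n_0-1$ examples. On the other blocks, use the hypothesis built from all $t$ examples. Both hypotheses vanish outside the block of the target, so the expected error is at most $4/n_0$ in either case. Since $n_0$ is arbitrary, the class is learnable.
\end{proof}

\end{appendices}

\end{document}
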